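# PREDICTIVE MEMORY COMPLEXITY: SHORT PROOFS OF THE FINITE-MEMORY LAW AND THE ONE-BIT OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many bits must a predictor carry between observations to reach a given risk? Anonymous (2026) answers this for a Gauss–Markov source with the law $R_B^\star=q+a^2D_{2^B}(v)$ and its consequence $B^\star(d)=\frac12\log_2\frac{a^2v}{d-q}+O(1)$. This note gives short, self-contained proofs. (i) Theorem 1 proves the full law in three displayed inequalities, with no entropy, tail estimate, or quoted quantization theorem. It locates $B^\star(d)$ within three bits. (ii) The same inequalities give the nonstationary and non-Gaussian laws. (iii) Theorem 2 recovers the exact one-bit risk $(1-\alpha^2\beta^4)/4$ for a binary hidden Markov source. The original proof checks 2304 polynomial coefficients by computer. The proof here uses the stationary law of a two-state chain and the Cauchy–Schwarz inequality.

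## 1 INTRODUCTION

A predictor with $K$ memory states can issue only $K$ different forecasts at a given time. Anonymous (2026), called the *source paper* below, builds a theory of persistent memory on this constraint.

Its central result, Theorem 1, has two parts: an identity between optimal risk and quantization error, and the bit law obtained by estimating that error. The argument for the identity is already very short, and we keep it, removing only a case distinction. The work lies in the estimates. The source paper derives the lower estimate from mutual information and the maximum-entropy principle. It invokes the matching upper estimate without proof, and the truncated quantizer in its appendix loses a factor $B$.

The most demanding proof in the source paper concerns a different exact law, for one bit of memory under noisy observations. We simplify both.

1. Theorem 1 proves the central law in full. The lower estimate follows from $e^w\ge1+w$, and the upper estimate from the mean value theorem.
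2. Corollaries 1 and 2 reuse that proof without stationarity and without Gaussianity.
3. Theorem 2 proves the one-bit law by hand, including asymmetric, periodic, and reducible update rules.

The source paper's general-$B$ hidden Markov bounds and its KV-cache application are separate results and are not treated here.

## 2 RELATED WORK

**Finite memory and quantization.** Hellman (1974) compared finite-state estimation of a Gaussian mean with optimal quantization. Feng & Meng (2026) use a codebook converse for finite-state generation. The reduction in Step 1 of Appendix A is the source paper's.

**Bounds on quantization error.** The order $K^{-2}$ is classical. Our lower estimate is the Shannon lower bound, and its proof specializes the variational form of that bound (Shannon, 1959; Berger, 1971) to a finite codebook. Our upper estimate is a fourth-moment case of Pierce's lemma (Pierce, 1970). General proofs use random codebooks (Graf & Luschgy, 2000) or couplings on nested partitions (Dereich et al., 2013). We use companding, which goes back to Bennett (1948). Choosing the arctangent and rounding toward zero gives one pointwise bound on the whole line, so the unbounded cells need no separate treatment.

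**Bounded memory with noisy observations.** Hellman & Cover (1970) bounded the stationary likelihood ratios of a finite automaton that tests two fixed hypotheses; see Berg et al. (2023) for a survey. Inequality (11) below is their two-state argument. Monte & Said (2010; 2013) study bounded-memory decisions when the hidden state changes, including optimal symmetric rules and cases where two states suffice. The step we add absorbs the changes of the hidden state into the automaton, so that the fixed-hypothesis argument applies. The final step is a form of the classical comparison between binary correlation and the coefficient of colligation of Yule (1912).

## 3 PREDICTIVE MEMORY COMPLEXITY: PROBLEM FORMULATION

### 3.1 What May a Predictor Retain?

We use the source paper's model. On observing $O_t$, a $K$-state predictor sets

$$S_t=U_t(S_{t-1},O_t,\xi_t)\in\mathcal S,\qquad |\mathcal S|\le K,$$

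and forecasts $g_t(S_t)$. The maps $U_t,g_t$ are fixed in advance. The initial state and the seeds $\xi_t$ are independent of one another and of the source. The predictor is *homogeneous* if its update kernel and readout do not depend on $t$.

Long-run risk is the limit superior of the time-averaged expected loss. Let $R_B^\star$ be its infimum over predictors with $K=2^B$ states, and put

$$B^\star(d)=\min\{B\in\mathbb N_0:R_B^\star\le d\}.$$

### 3.2 How Is Resolution Measured?

For a nonempty finite set $C\subset\mathbb R$ and a square-integrable variable $X$, define

$$\rho_C(x)=\min_{c\in C}|x-c|,\qquad D_K(X)=\inf_{|C|\le K}\mathbb E\,\rho_C(X)^2 .$$

Shifting and rescaling the codebook gives $D_K(aX+m)=a^2D_K(X)$, with both sides zero when $a=0$. We write $D_K(v)$ when $X\sim\mathcal N(0,v)$.

## 4 THEORY

### 4.1 Stationary Fully Observed Memory

Let $X_{t+1}=aX_t+\eta_t$ with $|a|<1$. The innovations are i.i.d. $\mathcal N(0,q)$ with $q>0$, independent of $X_0\sim\mathcal N(0,v)$, where $v=q/(1-a^2)$. The predictor observes $X_t$ and forecasts $X_{t+1}$ under squared loss.

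**Theorem 1 (Finite-memory law).** *For every $K\ge1$, the infimum risk of $K$-state predictors is*

$$q+a^2D_K(v),\qquad\text{where}\qquad \frac{v}{K^2}\le D_K(v)\le\frac{6\pi^2v}{K^2}.\tag{1}$$

*This holds at each time, on average over each finite horizon, and in the long run. For $a\ne0$ and $d>q$,*

$$b\le B^\star(d)\le b+3,\qquad b=\max\left\{0,\left\lceil\frac12\log_2\frac{a^2v}{d-q}\right\rceil\right\}.\tag{2}$$

This contains Theorem 1 and equation (6) of the source paper. The proof is in Appendix A.

### 4.2 Dynamic Memory

Now let $a$ be any real number and $X_0\sim\mathcal N(0,v_0)$ with $v_0>0$. Write $v_t=\operatorname{Var}X_t$, and let $B_t^\star(d)$ be the least budget with optimal risk at most $d$ at time $t$.

**Corollary 1 (Memory growth).** *The infimum $B$-bit risk at time $t$ is $q+a^2D_{2^B}(v_t)$. For $a\ne0$ and $d>q$, the bounds (2) hold for $B_t^\star(d)$ with $v_t$ in place of $v$. In particular, as $t\to\infty$,*

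$$B_t^\star(d)=\begin{cases}O(1),&|a|<1,\\ \frac12\log_2t+O(1),&|a|=1,\\ t\log_2|a|+O(1),&|a|>1.\end{cases}$$

This is Theorem 2 of the source paper, with its corollary, as stated in the main text there. The upper bound in that paper's appendix has an extra term $\frac12\log_2\log_2v_t$.

### 4.3 Inferential Memory

We code the binary hidden Markov model by signs. Let $Z_t\in\{\pm1\}$ be a stationary Markov chain with flip probability $\epsilon$. The observation $Y_t$ is $Z_t$ flipped independently with probability $\delta$. Assume $0<\epsilon,\delta<\frac12$, and put $\alpha=1-2\epsilon$ and $\beta=1-2\delta$. A readout $g$ forecasts probability $(1+g)/2$ for $Y_{t+1}=1$, so the Brier loss is $\frac14(Y_{t+1}-g(S_t))^2$.

**Theorem 2 (One-bit optimum).** *Consider a homogeneous, possibly randomized predictor with states $\{0,1\}$. Let $p$ be its expected long-run fraction of time in state $1$. Its long-run Brier risk satisfies*

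$$R\ \ge\ \frac{1-4p(1-p)\,\alpha^2\beta^4}{4}\ \ge\ \frac{1-\alpha^2\beta^4}{4}.\tag{3}$$

*Storing $Y_t$ and reading out $\alpha\beta^2Y_t$ attains the last value.*

This contains Proposition 1 of the source paper, which is Theorem 3 in its appendix. The refinement by $4p(1-p)$ is not stated there. The proof in Appendix C rests on one observation: conditional on the new hidden state, resampling that state has the same effect as resampling the memory.

### 4.4 Non-Gaussian Memory

Let $X_{t+1}=aX_t+\eta_t$ be stationary with mean $\mu$ and variance $v\in(0,\infty)$. Assume that $\eta_t$ has mean zero and variance $q$, and is independent of $(X_s)_{s\le t}$.

**Corollary 2 (Entropy-power law).** *The infimum $K$-state risk is $q+a^2D_K(X_0)$. If $X_0$ has a density and finite differential entropy, then, with divergence in nats,*

$$D_K(X_0)\ge e^{-2D_{\rm KL}(P_{X_0}\|\mathcal N(\mu,v))}\,\frac{v}{K^2}.\tag{4}$$

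*If $\kappa=\mathbb E(X_0-\mu)^4/v^2$ is finite, then $D_K(X_0)\le\pi^2(3+\kappa)v/K^2$.*

The first two assertions are Theorem 4 of the source paper.

## 5 IMPLICATIONS FOR CONTINUAL PREDICTION

For a fully observed Gaussian source, one explicit rule is within three bits of optimal at every time and every target risk $d>q$: store the rounded arctangent of the standardized state. The constant $6\pi^2$ is not optimized. The source paper's auxiliary factor $5B$ is smaller for $1\le B\le11$, but it grows with $B$ and so cannot give the $O(1)$ law.

Under partial observation, (3) shows that every optimal homogeneous one-bit predictor has $p=\frac12$. Imbalance costs at least $\alpha^2\beta^4(p-\frac12)^2$.

## 6 CONCLUSION

The finite-memory law needs only nearest-point rounding, a Gaussian integral, and the derivative of the tangent. The one-bit law reduces to testing two fixed hypotheses with two states, which removes the need for a computer certificate.

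## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

The appendices contain complete proofs. They use no result of the source paper and no machine computation.

## A PROOF FOR STATIONARY MEMORY

*Proof of Theorem 1.*

**Step 1 (forecasts form a codebook).** Fix $t$ and let $C=g_t(\mathcal S)$, so $|C|\le K$. Since $\eta_t$ is centered and independent of $(X_t,S_t)$,

$$\mathbb E(X_{t+1}-g_t(S_t))^2=q+\mathbb E(aX_t-g_t(S_t))^2\ \ge\ q+\mathbb E\,\rho_C(aX_t)^2.\tag{5}$$

For any $C$, storing a point of $C$ nearest to $aX_t$ gives equality. The infimum risk at time $t$ is therefore $q+D_K(aX_t)=q+a^2D_K(v)$. By stationarity a fixed codebook has the same risk at all times, so the averaged and long-run infima have this value too.

By scaling, it suffices to bound $D_K(G)$ for $G\sim\mathcal N(0,1)$.

**Step 2 (lower estimate).** Let $|C|\le K$ and $D=\mathbb E\rho_C(G)^2\in(0,\infty)$. The variable $W=G^2/2-\rho_C(G)^2/(2D)$ has mean zero. Use $e^W\ge1+W$, then bound the maximum by the sum:

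$$1\le\mathbb Ee^W=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\max_{c\in C}e^{-(x-c)^2/(2D)}\,dx\le K\sqrt D.\tag{6}$$

Thus $D_K(G)\ge K^{-2}$.

**Step 3 (upper estimate).** The set $C=\{\tan(\pi j/K):j\in\mathbb Z,\ |j|<K/2\}$ has at most $K$ points. Given $x$, round $\arctan x$ toward zero to a multiple of $\pi/K$. The tangent of the rounded angle lies in $C$. Between the two angles, $\tan'=1+\tan^2\le1+x^2$, so the mean value theorem gives

$$\rho_C(x)\le\frac{\pi}{K}(1+x^2).\tag{7}$$

Since $\mathbb E(1+G^2)^2=1+2+3=6$, this proves (1).

Finally, the lower bound in (1) shows that $R_B^\star\le d$ forces $4^B\ge a^2v/(d-q)$, that is, $B\ge b$. The upper bound and $6\pi^2<4^3$ show that $B=b+3$ suffices. This proves (2). ∎

## B PROOF FOR DYNAMIC MEMORY

*Proof of Corollary 1.* At a fixed time, Appendix A uses only the independence of the innovation and the law of $X_t$. That law is now $\mathcal N(0,v_t)$, with

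$$v_t=a^{2t}v_0+q\sum_{j=0}^{t-1}a^{2j}.$$

Hence (1) and (2) hold at time $t$ with $v_t$ in place of $v$. The rule in Step 1 reads only $X_t$, so one predictor meets the budgets at all times. The three regimes follow from $v_t=\Theta(1)$, $\Theta(t)$, and $\Theta(a^{2t})$, respectively. ∎

## C PROOF FOR INFERENTIAL MEMORY

*Proof of Theorem 2.*

**Step 1 (risk in terms of two probabilities).** The pair $(Z_t,S_t)$ is a finite homogeneous Markov chain, so the time averages of its laws converge to an invariant law. This needs neither irreducibility nor aperiodicity. Let $(Z,S)$ have the limit law. Then $Z$ is uniform. Put

$$M=\mathbb E[Z\mid S],\qquad p_z=\Pr(S=1\mid Z=z),\qquad p=\tfrac12(p_++p_-).$$

Because $\mathbb E[Y_{t+1}\mid Z_t,S_t]=\alpha\beta Z_t$, completing the square gives

$$4R=\mathbb E\big[1-2\alpha\beta Mg(S)+g(S)^2\big]\ \ge\ 1-\alpha^2\beta^2\,\mathbb EM^2,\tag{8}$$

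with equality when $g(S)=\alpha\beta M$. If the state stores the latest observation $Y$, then $M=\beta Y$, which proves attainment.

It remains to prove $\mathbb EM^2\le4p(1-p)\beta^2$. If $p\in\{0,1\}$, then $M=0$. Otherwise $M$ equals $(p_+-p_-)/(2p)$ on $\{S=1\}$ and $(p_--p_+)/(2(1-p))$ on $\{S=0\}$, so

$$\mathbb EM^2=\frac{(p_+-p_-)^2}{4p(1-p)}.\tag{9}$$

**Step 2 (move the resampling into the memory).** Let $k(j\mid i,y)$ be the update kernel. Given that the new hidden state is $z$, the memory moves according to

$$k_z(i,j)=\sum_{y=\pm1}\frac{1+\beta yz}{2}\,k(j\mid i,y).$$

Comparing terms gives $k_z\le\gamma k_{-z}$ entrywise, where $\gamma=(1+\beta)/(1-\beta)$.

Generate the next hidden state $Z'$ by copying $Z$ with probability $\alpha$ and otherwise drawing a fresh fair sign. This has flip probability $(1-\alpha)/2=\epsilon$. In either case $Z'$ is uniform, so the choice between the cases is independent of $Z'$. Given $Z'=z$, the old memory $S$ therefore has law $\alpha\nu_z+(1-\alpha)\nu$, where $\nu_z=(1-p_z,p_z)$ and $\nu=(1-p,p)$. Invariance of the joint law now reads $\nu_z=(\alpha\nu_z+(1-\alpha)\nu)k_z$. Equivalently,

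$$\nu_z=\nu_zP_z,\qquad P_z(i,j):=\alpha\,k_z(i,j)+(1-\alpha)(\nu k_z)(j).\tag{10}$$

Each $P_z$ is a stochastic matrix. Since $\nu$ does not depend on $z$, we still have $P_z\le\gamma P_{-z}$ entrywise.

Write $u_z=P_z(0,1)$ and $w_z=P_z(1,0)$. Then $u_z+w_z\ge1-\alpha>0$, so (10) gives $p_z=u_z/(u_z+w_z)$ and $1-p_z=w_z/(u_z+w_z)$. Dividing $u_zw_{-z}\le\gamma^2u_{-z}w_z$ by $(u_++w_+)(u_-+w_-)$ yields

$$p_z(1-p_{-z})\le\gamma^2\,p_{-z}(1-p_z),\qquad z=\pm1.\tag{11}$$

**Step 3 (Cauchy–Schwarz).** Put $x_z=\sqrt{p_z(1-p_{-z})}$. By (11), $(1-\beta)x_z\le(1+\beta)x_{-z}$ for both signs. That is, $|x_+-x_-|\le\beta(x_++x_-)$. Hence

$$\begin{aligned}|p_+-p_-|=|x_+^2-x_-^2|&\le\beta(x_++x_-)^2\\&\le\beta\,(p_++p_-)\big((1-p_-)+(1-p_+)\big)=4\beta\,p(1-p),\end{aligned}$$

where the second inequality is Cauchy–Schwarz. By (9), $\mathbb EM^2\le4p(1-p)\beta^2$. Together with (8) and $4p(1-p)\le1$, this proves (3). ∎

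## D PROOF FOR NON-GAUSSIAN MEMORY

*Proof of Corollary 2.* Step 1 of Appendix A does not use Gaussianity, so it gives the identity.

Let $f$ be the density of $X_0$ and $h=-\mathbb E\ln f(X_0)$. For $|C|\le K$, put $D=\mathbb E\rho_C(X_0)^2\in(0,\infty)$. The variable

$$W=-\ln f(X_0)-h+\tfrac12-\rho_C(X_0)^2/(2D)$$

has mean zero. As in (6),

$$1\le\mathbb Ee^W=e^{1/2-h}\int_{\{f>0\}}\max_{c\in C}e^{-(x-c)^2/(2D)}\,dx\le e^{1/2-h}K\sqrt{2\pi D}.$$

Thus $D\ge e^{2h}/(2\pi eK^2)$. This is (4), because $D_{\rm KL}(P_{X_0}\|\mathcal N(\mu,v))=\frac12\ln(2\pi ev)-h$.

For the upper bound, apply (7) to $\widetilde X=(X_0-\mu)/\sqrt v$ and use $\mathbb E(1+\widetilde X^2)^2=3+\kappa$. ∎
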